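# Explaining Decisions in Tree Ensembles: a Trichotomy for Pruning-Closed Classes of Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordyniak, Paesani, Rychlicki, and Szeider showed that explaining a majority ensemble of decision trees is fixed-parameter tractable in the number of trees plus the number of minority leaves per tree, but hard in the number of trees alone. We determine how far their restriction on the trees can be relaxed. For binary features and every class of leaf-labelled tree shapes that is closed under pruning, we classify all eight of their explanation problems, parameterized by the number of trees with or without the explanation size. Assuming FPT ≠ W[1], exactly three behaviours occur, and two families of shapes, caterpillars and combs, separate them. The middle case includes decision lists with one literal per rule. In this case smallest global explanations are fixed-parameter tractable in the number of trees alone, whereas smallest local abductive explanations are NP-hard for five trees and smallest local contrastive explanations are W[1]-hard. Our algorithms use a new shape parameter, the fork number, and work for every polynomial-time voting rule.

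## 1 Introduction

A decision tree is among the most transparent machine learning models, but much of this transparency is lost when several trees vote. Following Barceló et al. [2], the loss can be measured by the complexity of computing explanations. *Abductive* explanations name feature values that guarantee an outcome, and *contrastive* explanations describe how to avoid it. Each can be *local* (about one example) or *global* (about a class), and each can be required to be minimal by inclusion or by cardinality. This gives eight problems.

Explaining unrestricted random forests is intractable [7]. Ordyniak, Paesani, Rychlicki, and Szeider [11, 12] mapped the parameterized complexity of the eight problems. They proved that all of them are hard when the parameter is the number of trees [11, Theorem 35]; Bassan et al. [3] obtained related completeness results. On the positive side, all eight are fixed-parameter tractable if one also bounds, in each tree, the number of leaves with the less frequent label [11, Theorem 7].

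The number of minority leaves, like size and height, depends only on the *shape* of a tree, that is, on what remains after the features are erased. Moreover, it cannot grow when the tree is *pruned* by replacing a node with one of its children. We ask for the weakest restriction of this kind that keeps ensembles explainable.

**Contribution.** We answer this question for each of the eight problems (Theorem 3). Every pruning-closed class of shapes has one of three types.

- If the class misses some *caterpillar*, all eight problems are fixed-parameter tractable in the number of trees.
- If it contains all *combs* of one label, all eight are W[1]-hard or co-W[1]-hard.
- Otherwise, six of the problems are fixed-parameter tractable in the number of trees. Finding a smallest local abductive explanation is NP-hard for five trees, but becomes fixed-parameter tractable when its size is an additional parameter. Finding a smallest local contrastive explanation is W[1]-hard even with both parameters.

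The two boundaries correspond to two shape parameters, the *block number* and the *fork number*. Unless FPT = W[1], neither can be replaced by a more general pruning-monotone parameter (Corollary 4).

The intermediate type reverses a pattern in the classification of [11], where local contrastive explanations are tractable whenever the other kinds are. Consider $\ell$ decision lists with one literal per rule (*1-decision lists* [14]) of total size $n$. We find a smallest global explanation in time $2^{O(\ell^2)}n^{O(1)}$, however large that explanation is. Yet finding the fewest changes that alter one decision is W[1]-hard.

We also bound the dependence on the fork number $w$. Subset-minimal explanations take time $2^{O(\ell w)}n^{O(1)}$, and under the Exponential Time Hypothesis (ETH) this exponent is optimal up to a constant factor. For smallest abductive explanations our dependence on $w$ is double exponential, which is also unavoidable under ETH.

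The closest algorithmic precursor is due to Melkman and Akutsu [9]. They decide the joint satisfiability of $\ell$ nested canalyzing functions, that is, 1-decision lists, in time $2^\ell n^{O(1)}$. This already implies the special case of our Theorem 8 for 1-decision lists. It does not cover other shapes or explanations of minimum cardinality.

Our main tool is a set of representative examples whose size is independent of the size of the trees (Lemma 7). Its construction combines derandomized color coding [1, 10] with propagation in the style of Jeavons and Cooper [8]. We use it together with the hitting-set view of abductive explanations [5]. For global explanations we show that an optimum nearly coincides with the root-to-leaf paths of a representative. This step is inspired by Umans' observation that a shortest implicant of a DNF is close to one of its terms [15].

## 2 Preliminaries

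We write $[m]=\{1,\dots,m\}$, and $n$ always denotes the input size.

**Parameterized Complexity.** We use the standard notions from [4]. In Multicolored Clique (MCC), the vertices of a graph $G$ are partitioned into non-empty independent sets $V_1,\dots,V_q$, and we ask for a clique of size $q$. MCC is W[1]-hard with parameter $q$, and under ETH it has no $f(q)n^{o(q)}$-time algorithm for any computable $f$ [4]. ETH also implies that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{\varepsilon m}m^{O(1)}$ [6].

**Examples.** Let $F$ be a finite set of binary features. A *literal* $\lambda$ has the form $(f=z)$ with $f\in F$ and $z\in\{0,1\}$, and $\bar\lambda$ is its complement. Two sets of literals *conflict* if one contains the complement of a literal of the other. A *partial example* is a *consistent* set of literals, that is, one without a complementary pair. An *example* is a partial example that assigns every feature. The all-zero example is $e_0$. We need the construction of universal sets.

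**Proposition 1 ([10]).** *Given $F$ and $d\ge1$, one can compute in time $2^{O(d)}|F|^{O(1)}$ a set $U$ of examples such that every partial example with at most $d$ literals is contained in a member of $U$.*

**Decision Trees.** A *decision tree* (DT) $T$ is a rooted tree whose leaves are labelled $0$ or $1$. Each inner node tests a feature and has two outgoing edges, which carry the two literals of that feature. No feature is tested twice on a path. We write $\alpha(v)$ for the set of literals on the path from the root to $v$. An example $e$ *reaches* $v$ if $\alpha(v)\subseteq e$, and $T(e)$ is the label of the leaf that it reaches. The *height* of a node is the length of a longest downward path from it. We write $\mathrm{MNL}(T)$ for the smaller of the numbers of $0$-leaves and $1$-leaves.

**Ensembles.** An *ensemble* $\mathcal E$ consists of DTs $T_1,\dots,T_\ell$ and a voting rule $g:\{0,1\}^\ell\to\{0,1\}$. The *class* of $e$ is $\mathcal E(e)=g(T_1(e),\dots,T_\ell(e))$. Our algorithms allow any rule that can be evaluated in polynomial time, such as weighted majority. Our hardness results use plain majority with $\ell$ odd.

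**Shapes.** The *shape* of a DT is its underlying unordered rooted tree together with the leaf labels. A *pruning step* replaces the subtree at an inner node by the subtree at one of its children. A class of shapes is *closed* if pruning steps do not lead out of it. We use three families of shapes.

- A *caterpillar* is a shape in which every inner node has a leaf child. The DTs with such shapes are the 1-decision lists.
- For $c\in\{0,1\}$, a *$c$-tooth* of length $m\ge1$ is a caterpillar with $m$ inner nodes in which one deepest leaf has label $c$ and all other leaves have label $1-c$.
- A *$c$-comb* consists of a path of inner nodes, its *spine*, with a $c$-tooth attached to each of them. The remaining child of the last spine node is a $(1-c)$-leaf.

A DT or shape is *reduced* if both labels occur below every inner node. Replacing each maximal subtree whose leaves all have the same label by one leaf gives the *reduced form*. This is a sequence of pruning steps, and it preserves the function computed.

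## 3 Considered Problems and Parameters

We use the four explanation types of [11]. Let $e$ be an example and $c\in\{0,1\}$.

- A *local abductive explanation* (lAXp) for $e$ is a set $A\subseteq F$ such that all examples agreeing with $e$ on $A$ have class $\mathcal E(e)$.
- A *local contrastive explanation* (lCXp) for $e$ is a set $A\subseteq F$ such that some example agreeing with $e$ outside $A$ has the other class. Equivalently, $F\setminus A$ is not an lAXp.
- A *global abductive explanation* (gAXp) for $c$ is a partial example $\tau$ such that all examples containing $\tau$ have class $c$.
- A *global contrastive explanation* (gCXp) for $c$ is a gAXp for $1-c$.

For each type $\mathcal P$, the problem $\mathcal P_\subseteq$ asks for an inclusion-minimal explanation, or for the report that none exists. The problem $\mathcal P_\parallel$ asks whether there is an explanation of size at most a given $k$. Hardness of $\mathcal P_\subseteq$ refers to deciding whether the output is the empty explanation or, for lCXp, whether an explanation exists.

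The two new parameters are measured on the reduced form of a tree.

**Fork number.** A *$w$-fork* is a node whose two children both have height at least $w$. The *fork number* $\mathrm{fork}(T)$ is the least $w\ge1$ such that every root-to-leaf path contains at most $w$ many $w$-forks. This condition then also holds for all larger $w$.

**Block number.** An inner node is a *junction* if it has no leaf child, and a *cherry* if it has two. It is a *$c$-node* if it has exactly one leaf child and that leaf has label $c$. A *$c$-run* is a maximal path of $c$-nodes. The junctions, cherries, and runs are the *blocks* of $T$, and $\mathrm{block}(T)$ is their number.

| parameter | symbol | definition |
|---|---|---|
| *ens_size* | $\ell$ | number of trees |
| *fork_size* | $w$ | largest fork number of a tree |
| *block_size* | $b$ | largest block number of a tree |
| *xp_size* | $k$ | bound on the explanation size |

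*Table 1: The parameters and the symbols used for them.*

**Lemma 2.** *Every DT $T$ satisfies $\mathrm{fork}(T)\le\max\{1,\mathrm{block}(T)\}$ and $\mathrm{block}(T)\le4\,\mathrm{MNL}(T)$.*

*Proof.* The first inequality holds because every $w$-fork is a junction. For the second, let $T$ have $m=\mathrm{MNL}(T)$ leaves with label $c$. Its reduced form has at most $m$ such leaves. Each cherry and each $c$-run has its own $c$-leaf, and there are no more junctions than cherries. So at most $2m$ blocks are not $(1-c)$-runs. Each $(1-c)$-run lies directly above one of these blocks, and distinct runs lie above distinct blocks. ∎

There is no bound in the other direction between fork and block number. A caterpillar with $m$ inner nodes and alternating leaf labels has $m$ blocks, but every caterpillar has fork number $1$. For a richer example, take a complete binary tree of height $w$, extend each leaf by an arbitrarily long path, and hang arbitrary trees of height less than $w$ from these paths. The fork number is at most $w$.

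## 4 Overview of Results

**Theorem 3.** *Every closed class $\mathcal S$ of shapes has exactly one of the following types.*

- *Type I: $\mathcal S$ misses some caterpillar. Equivalently, its block number is bounded.*
- *Type II: $\mathcal S$ contains all caterpillars, but misses some $0$-comb and some $1$-comb. Equivalently, its fork number is bounded and its block number is not.*
- *Type III: $\mathcal S$ contains all $c$-combs for some $c$. Equivalently, its fork number is unbounded.*

*For majority ensembles of DTs with shapes in $\mathcal S$, the explanation problems have the complexities given in Table 2.*

| problem | parameter | type I | type II | type III |
|---|---|---|---|---|
| lAXp$_\subseteq$, gAXp$_\subseteq$, gCXp$_\subseteq$ | $\ell$ | FPT | FPT | co-W[1]-hard |
| lCXp$_\subseteq$ | $\ell$ | FPT | FPT | W[1]-hard |
| gAXp$_\parallel$, gCXp$_\parallel$ | $\ell$ or $\ell+k$ | FPT | FPT | co-W[1]-hard |
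| lAXp$_\parallel$ | $\ell+k$ | FPT | FPT | co-W[1]-hard |
| lAXp$_\parallel$ | $\ell$ | FPT | NP-hard for $\ell=5$ | NP-hard for $\ell=5$ |
| lCXp$_\parallel$ | $\ell$ or $\ell+k$ | FPT | W[1]-hard | W[1]-hard |

*Table 2: Explanation complexity for the three types of closed classes.*

*Proof.* The division into types follows from Lemmas 2 and 14. The FPT entries follow from Theorems 8, 10, 12, and 13, and the hardness entries from Theorems 15, 16, and 17. ∎

**Corollary 4.** *Assume FPT ≠ W[1]. Let $\kappa$ map shapes to natural numbers so that pruning never increases $\kappa$, and extend it to ensembles by taking the maximum. If one of the eight problems is FPT for majority ensembles with parameter $\ell+\kappa$, then the fork number is bounded by a function of $\kappa$. If that problem is lAXp$_\parallel$ or lCXp$_\parallel$, then so is the block number.*

*Proof.* For each $t$, apply Theorem 3 to the closed class of shapes with $\kappa\le t$. For the NP-hard entries, recall that P = NP implies FPT = W[1]. ∎

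## 5 Algorithmic Results

Throughout this section, $\mathcal E$ is an ensemble with trees $T_1,\dots,T_\ell$, which we first replace by their reduced forms. We let $w$ be its *fork_size*, refer to $w$-forks simply as forks, and put
$$d=2\ell w,\qquad N=2^{\ell+d}.$$
Section 5.1 develops the common tool for Sections 5.2 to 5.4. Section 5.5 treats the block number.

### 5.1 Representative Examples

A node is *tall* if its height is at least $w$. An edge from a node to its child $u$ is *heavy* if $u$ is tall and the sibling of $u$ is not. All other edges are *light*. The tall nodes of a tree, if there are any, form a subtree containing the root. We call the root-to-leaf paths of this subtree *trunks*.

For a leaf $l$, let $H(l)$ and $L(l)$ be the sets of literals on the heavy and on the light edges of the path to $l$. For an example $e$, let $H(e)$ and $L(e)$ be the unions of these sets over the $\ell$ leaves that $e$ reaches. Then $H(e)\cup L(e)\subseteq e$, and every example containing this set reaches the same leaves as $e$. Hence
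$$H(e)\cup L(e)\text{ is a gAXp for }\mathcal E(e).\tag{1}$$

**Lemma 5.**

1. *Every example $e$ satisfies $|L(e)|\le d$.*
2. *Every tree has at most $2^w$ trunks and fewer than $2^w$ forks.*
3. *If $l$ and $l'$ are leaves of the same tree and $L(l)$ does not conflict with $L(l')$, then $H(l)\subseteq H(l')$ or $H(l')\subseteq H(l)$.*

*Proof.* For the first claim, consider a root-to-leaf path. A light edge that enters a tall node leaves a fork, so the path has at most $w$ such edges. Heights strictly decrease along the path, so at most $w$ of its edges enter nodes that are not tall. Each tree therefore contributes at most $2w$ literals to $L(e)$.

For the second claim, the forks are exactly the nodes with two children in the subtree of tall nodes. Each path contains at most $w$ of them, so this subtree has at most $2^w$ leaves and fewer than $2^w$ forks.

For the third claim, let $l\ne l'$ and let $v$ be the node where their paths separate. The two edges leaving $v$ carry complementary literals, so they are not both light. Say the edge towards $l'$ is heavy. Then the child of $v$ towards $l$ is not tall. All heavy edges on the path to $l$ thus lie above $v$, which gives $H(l)\subseteq H(l')$. ∎

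So the light literals are few, and once they are fixed, the possible heavy parts in each tree are nested. We now extend this from one tree to the ensemble. Let $\tau$ be a partial example, $a\in\{0,1\}^\ell$ a vector of votes, and $\sigma$ an example. An example $e$ is *$(\tau,a,\sigma)$-admissible* if $\tau\subseteq e$, $L(e)\subseteq\sigma$, and $T_i(e)=a_i$ for all $i\in[\ell]$.

**Lemma 6.** *If there is a $(\tau,a,\sigma)$-admissible example, then there is one, $r$, such that $H(r)\subseteq H(e)$ for all $(\tau,a,\sigma)$-admissible $e$. In polynomial time one can find $r$ or report that no admissible example exists.*

*Proof.* Let $C_i$ be the set of leaves $l$ of $T_i$ with label $a_i$ such that $L(l)\subseteq\sigma$ and $\alpha(l)$ does not conflict with $\tau$. We delete leaves from these sets while keeping the invariant that every admissible example reaches a leaf of each $C_i$. If some $C_i$ is empty, no admissible example exists.

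Otherwise, by Lemma 5(3), the sets $H(l)$ with $l\in C_i$ form a chain. For each $i$, choose $l_i\in C_i$ whose set is least. By the invariant,
$$H(l_i)\subseteq H(e)\subseteq e\quad\text{for all } i\in[\ell]\text{ and all admissible } e.\tag{2}$$
If $\tau\cup\alpha(l_1)\cup\dots\cup\alpha(l_\ell)$ is consistent, extend it to an example $r$. Then $r$ is admissible and $H(r)=\bigcup_iH(l_i)$, so $r$ is as required by (2).

If the union is inconsistent, two of the sets $\alpha(l_i)$ contain complementary literals. These cannot both lie on light edges, because $\sigma$ is consistent. So $\alpha(l_i)$ conflicts with $H(l_j)$ for some $i$ and $j$. By (2), no admissible example reaches $l_i$. We delete $l_i$ from $C_i$ and repeat. Each round removes a leaf, so the procedure takes polynomial time. ∎

**Lemma 7.** *Given a partial example $\tau$ and a class $c$, one can compute in time $2^{O(\ell w)}n^{O(1)}$ a set $R(\tau,c)$ of at most $N$ examples such that:*

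1. *every $r\in R(\tau,c)$ contains $\tau$ and has class $c$;*
2. *for every example $e\supseteq\tau$ of class $c$, some $r\in R(\tau,c)$ satisfies $H(r)\subseteq H(e)$.*

*Proof.* Let $U$ be the set from Proposition 1, and fix $a$ with $g(a)=c$. Apply Lemma 6 to $(\tau,a,\sigma)$ for every $\sigma\in U$. Among the examples $r$ returned, keep one for each inclusion-minimal value of $H(r)$, and call the resulting set $R_a$. By Lemma 5(1), an example $e\supseteq\tau$ with votes $a$ is admissible for some $\sigma\in U$. Hence some $r\in R_a$ has $H(r)\subseteq H(e)$. The union $R(\tau,c)$ of the sets $R_a$ thus has both properties, and it is computed within the stated time.

It remains to show $|R_a|\le2^d$. We claim that $L(r)$ and $L(r')$ conflict for distinct $r,r'\in R_a$. Otherwise some example $\sigma$, not necessarily in $U$, contains both sets. Then $r$ and $r'$ are both $(\tau,a,\sigma)$-admissible, and Lemma 6 gives an admissible $e$ with $H(e)\subseteq H(r)\cap H(r')$. Take $r''\in R_a$ with $H(r'')\subseteq H(e)$. Distinct members of $R_a$ have incomparable heavy sets, so $r=r''=r'$, a contradiction.

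Each example therefore contains $L(r)$ for at most one $r\in R_a$. On the other hand, each $L(r)$ is contained in at least a $2^{-d}$ fraction of all examples. This gives $|R_a|\le2^d$. ∎

### 5.2 Subset-Minimal Explanations

**Theorem 8.** *Let $\mathcal P\in\{\mathrm{lAXp},\mathrm{lCXp},\mathrm{gAXp},\mathrm{gCXp}\}$. Then $\mathcal P_\subseteq$ can be solved in time $2^{O(\ell w)}n^{O(1)}$.*

*Proof.* A partial example $\tau$ is a gAXp for $c$ exactly if $R(\tau,1-c)=\emptyset$. A set $A$ is an lAXp for $e$ exactly if the restriction of $e$ to $A$ is a gAXp for $\mathcal E(e)$. So Lemma 7 lets us recognize explanations of all four types.

If a local explanation exists, then $F$ is one. If a gAXp for $c$ exists, then $R(\emptyset,c)$ is non-empty and each of its members is one. Starting from such an explanation, try to delete each element in turn, and keep the deletion whenever an explanation remains. Extending an explanation gives an explanation, so the result is inclusion-minimal. ∎

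### 5.3 Small Abductive Explanations

An abductive explanation has to exclude every example of the wrong class. The paths of such an example can be long, so we cannot branch on all of their literals. Instead, we branch on light literals and handle the heavy ones by dynamic programming.

**Lemma 9.** *Let $\tau_0$ be a partial example, $c$ a class, $P$ a set of literals, and $k\ge0$. In time $2^{O(\ell w(k+\ell2^w))}n^{O(1)}$ one can find a gAXp $\tau\supseteq\tau_0$ for $c$ with $\tau\setminus\tau_0\subseteq P$ and $|\tau\setminus\tau_0|\le k$, or report that none exists.*

*Proof.* Compute $R=R(\tau_0,1-c)$, and let $P'$ consist of the literals of $P$ whose features are not assigned by $\tau_0$. For a partial example $\rho$, put
$$K(\rho)=\{\,r\in R: \rho\text{ conflicts with }H(r)\,\}.$$
The algorithm has two steps.

1. If some partial example $\rho\subseteq P'$ has $|\rho|\le k$ and $K(\rho)=R$, return $\tau_0\cup\rho$.
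2. Otherwise, if $k>0$, recurse on $\tau_0\cup\{\lambda\}$ and $k-1$ for every $\lambda\in P'$ with $\bar\lambda\in\bigcup_{r\in R}L(r)$. Report failure if $k=0$ or if no call succeeds.

To see that the output is correct, note that every example $e\supseteq\tau_0$ of class $1-c$ contains $H(r)$ for some $r\in R$. It therefore cannot contain a set $\rho$ with $K(\rho)=R$.

To see that no solution is missed, let $\tau$ be a solution and $\rho=\tau\setminus\tau_0$, so that $\rho\subseteq P'$. By (1), $\tau$ conflicts with $H(r)\cup L(r)$ for each $r\in R$. Since $\tau_0\subseteq r$, the conflict comes from $\rho$. If Step 1 fails, then $K(\rho)\ne R$, and so $\rho$ conflicts with some $L(r)$. Hence $k>0$, and $\tau$ is a solution for one of the recursive calls.

For Step 1, process the features one at a time. For each value of $K$ attained so far, store a smallest partial example $\rho\subseteq P'$ on the processed features that attains it. This is correct because $K(\rho\cup\{\lambda\})=K(\rho)\cup K(\{\lambda\})$.

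We next count the values of $K$. In each tree, the heavy edges used by $r$ are the heavy edges of an initial segment of some trunk, unless there are none. Fix such a trunk and segment for each $r\in R$ and each tree. Every trunk receives at most $N$ segments, and they are nested. So there are at most $N+1$ possibilities for which of them contain a heavy literal whose complement is in $\rho$. These choices, over all trunks, determine $K(\rho)$. By Lemma 5(2), $K$ takes at most
$$(N+1)^{\ell2^w}=2^{O(\ell^2w2^w)}$$
values. Finally, the recursion has depth at most $k$ and branching degree at most $Nd=2^{O(\ell w)}$, which gives the stated time. ∎

**Theorem 10.** *lAXp$_\parallel$ can be solved in time $2^{O(\ell w(k+\ell2^w))}n^{O(1)}$.*

*Proof.* For the given example $e$, apply Lemma 9 with $\tau_0=\emptyset$, $P=e$, and $c=\mathcal E(e)$. ∎

### 5.4 Smallest Global Explanations

For global explanations we can remove $k$ from the parameter. The reason is that all but boundedly many literals of an optimum can be read off from a representative.

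Let $r$ be an example. An inner node $v$ is *critical for $r$* if

- (a) $v$ is a fork, or
- (b) $\alpha(v)$ does not conflict with $H(r)$, and a heavy edge leaving $v$ carries the complement of a literal of $H(r)$.

Let $Z(r)$ be the set of features tested at critical nodes. Let $H^-(r)$ be obtained from $H(r)$ by deleting all literals on features in $Z(r)$.

**Lemma 11.** *Every example $r$ satisfies $|Z(r)|\le\ell2^{w+1}$. Moreover, every gAXp $\tau$ for $c$ contains $H^-(r)$ for some $r\in R(\emptyset,c)$.*

*Proof.* A node $v$ of kind (b) is tall, and the path to any tall node $v'$ strictly below $v$ uses the heavy edge leaving $v$. Thus $\alpha(v')$ conflicts with $H(r)$, and $v'$ is not of kind (b). Each trunk therefore contains at most one node of kind (b), and the first claim follows from Lemma 5(2).

For the second claim, choose an example $e\supseteq\tau$ with $|H(e)|$ minimum. It has class $c$, so some $r\in R(\emptyset,c)$ satisfies $H(r)\subseteq H(e)$. Suppose that there is a literal $\lambda\in H^-(r)\setminus\tau$, and let $f$ be its feature. Then $f\notin Z(r)$. Since $\tau\cup\{\lambda\}\subseteq e$, the partial example $\tau$ does not assign $f$. So the example $e'$ obtained from $e$ by flipping $f$ also contains $\tau$.

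We show that $H(e')\subseteq H(e)$. In a tree where the path of $e$ does not test $f$, the two examples follow the same path. In any other tree they share a path up to a node $v$ that tests $f$, and $e'$ then takes the edge $(v,u)$ with literal $\bar\lambda$.

Suppose that $u$ is tall. Then either $v$ is a fork or $(v,u)$ is heavy. In the latter case $v$ is of kind (b), because $\alpha(v)\cup H(r)\subseteq e$ and $\lambda\in H(r)$. Both cases contradict $f\notin Z(r)$. So $u$ is not tall, and all heavy edges of $e'$ in this tree lie above $v$, on the path of $e$.

This proves $H(e')\subseteq H(e)$. The inclusion is strict, since $\lambda\in H(e)$ and $\lambda\notin e'$. This contradicts the choice of $e$. ∎

**Theorem 12.** *gAXp$_\parallel$ and gCXp$_\parallel$ can be solved in time $2^{O(\ell^2w2^w)}n^{O(1)}$.*

*Proof.* It suffices to compute a smallest gAXp for a class $c$. If $R(\emptyset,c)$ is empty, there is none. Otherwise let $\tau$ be a smallest one, and let $r$ be given by Lemma 11. By (1), $H(r)\cup L(r)$ is also a gAXp for $c$, so
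$$|\tau|\le|H(r)\cup L(r)|\le|H^-(r)|+\ell2^{w+1}+d.$$
Thus $\tau$ extends $H^-(r)$ by at most $k^*=\ell2^{w+1}+d$ literals.

For every $r\in R(\emptyset,c)$ and every budget in $\{0,\dots,k^*\}$, apply Lemma 9 with $\tau_0=H^-(r)$ and with $P$ the set of all literals. The smallest explanation found is optimal. The time bound follows from $k^*=O(\ell2^w)$. ∎

### 5.5 Trees with Few Blocks

The two remaining problems need a bound on the block number. The first paragraph of the next proof shows in effect that a tree with $b$ blocks is equivalent to a decision list with at most $3b+1$ rules, whose terms may be long. For majority voting one could then apply [11, Corollary 15]. We give a direct argument that covers all voting rules.

**Theorem 13.** *lAXp$_\parallel$ and lCXp$_\parallel$ are FPT with parameter $\ell+b$.*

*Proof.* In each tree, mark the root, the top node of every block, and the children of every cherry. Let $X$ be the set of all marked nodes, so $|X|\le\ell(3b+1)$. The deepest marked node that an example reaches in a tree is either a leaf or the top of a $c$-run, and in the latter case the tree votes $c$. Hence the class of an example $e'$ can be read off from the set $X(e')$ of marked nodes that it reaches.

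For a literal $\lambda$, let $X_\lambda=\{v\in X:\bar\lambda\notin\alpha(v)\}$. Then $X(e')=\bigcap_{\lambda\in e'}X_\lambda$. Let $e$ be the given example and $F=\{f_1,\dots,f_m\}$. For $A\subseteq\{f_1,\dots,f_j\}$, let $\mathcal X_j(A)$ be the family of all sets $\bigcap_{\lambda\in\rho}X_\lambda$, where $\rho$ assigns exactly $f_1,\dots,f_j$ and agrees with $e$ on $A$. In particular, $\mathcal X_0(\emptyset)=\{X\}$.

The family $\mathcal X_j(A)$ is determined by $\mathcal X_{j-1}(A\setminus\{f_j\})$ and by whether $f_j\in A$. There are at most $2^{2^{|X|}}$ families. So we can compute all pairs $(\mathcal X_j(A),|A|)$ for $j=0,\dots,m$ in fpt time. The family $\mathcal X_m(A)$ tells us whether $A$ is an lAXp, and hence whether $F\setminus A$ is an lCXp. ∎

## 6 Hardness Results

We first show that a closed class with unbounded block or fork number contains specific shapes. We then prove hardness for these shapes, and finally give lower bounds on running times.

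Two devices are taken from [11]. First, adding $m-1$ single leaves with label $1-c$ to $m$ trees gives a majority ensemble that outputs $c$ exactly when all $m$ trees vote $c$. We call it their *$c$-conjunction*. Second, the following is immediate from the definitions (compare [11, Lemma 28]).

$(\ast)$ *Let $\mathcal E(e_0)=1-c$. Then the following are equivalent: $\mathcal E$ is constant; $\emptyset$ is an lAXp for $e_0$; $\emptyset$ is a gAXp for $1-c$; $\emptyset$ is a gCXp for $c$; $e_0$ has no lCXp.*

### 6.1 Unavoidable Shapes

**Lemma 14.** *Let $\mathcal S$ be a closed class of shapes.*

1. *Its block number is unbounded if and only if it contains all caterpillars.*
2. *Its fork number is unbounded if and only if it contains all $c$-combs for some $c$.*

*Proof.* Alternating caterpillars have unbounded block number. A comb with $m$ teeth of length $m$ is reduced, and its first $m-1$ spine nodes are $w$-forks for all $w\le m$. So its fork number is at least $m-1$. This proves both "if" directions.

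For the other directions we may work with reduced members of $\mathcal S$. Pruning allows two operations. We can *shrink* a subtree to any one of its leaves, and we can *bypass* a node of a downward path by replacing it with its child on the path. The *side tree* of a node on the path is the subtree at its other child.

Suppose that the block number is unbounded, and fix $m$. The blocks of a shape form a rooted tree in which every block has at most two children and the leaves are the cherries. So some reduced member of $\mathcal S$ has a path from the root to a cherry that passes through at least $2m$ other blocks. Group $2m$ consecutive ones into $m$ consecutive pairs.

For each label, every pair contains a node whose side tree has a leaf with that label. Indeed, the side tree of a junction contains both labels, and two consecutive runs have different labels. Keep one node from each pair and shrink its side tree to a leaf with a label of our choice. Shrink the cherry to either of its leaves, and bypass all other nodes of the path. This produces any prescribed caterpillar with $m$ inner nodes.

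Now suppose that the fork number is unbounded, and fix $m\ge1$. Some reduced member of $\mathcal S$ has a root-to-leaf path $Q$ with more than $2m$ many $2m$-forks. The side tree of each of these forks has height at least $2m$, so it contains a path of $2m$ inner nodes starting at its root. Among the first $2m-1$ nodes of this path, at least $m$ have side trees containing a common label, say $1-c$. Keep $m$ of them, shrink their side trees to $(1-c)$-leaves, and bypass the others. Shrink the subtree at the last node of the path to a $c$-leaf, which exists because the shape is reduced. The side tree of the fork is now a $c$-tooth of length $m$.

At least $m$ forks of $Q$ obtain the same $c$. Keep $m$ of them, and bypass all other nodes of $Q$ above the last one kept. The child of that last fork on $Q$ is an inner node, so its subtree can be shrunk to a $(1-c)$-leaf. We obtain a $c$-comb with $m$ teeth of length $m$. One value of $c$ occurs for infinitely many $m$, and every $c$-comb arises from a sufficiently large one of these by pruning. ∎

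### 6.2 Combs and their Ensembles

The next theorem shows that the hardness established in [11, Theorem 35] needs only combs.

**Theorem 15.** *Fix $c$, and consider majority ensembles of $c$-combs and single leaves. Let $\mathcal P\in\{\mathrm{lAXp},\mathrm{gAXp},\mathrm{gCXp}\}$.*

- *$\mathcal P_\subseteq$ and $\mathcal P_\parallel$ are co-W[1]-hard with parameter $\ell$, the latter even for $k=0$.*
- *lCXp$_\subseteq$ is W[1]-hard with parameter $\ell$, and lCXp$_\parallel$ is W[1]-hard with parameter $\ell+k$.*

*Under ETH, none of these problems can be solved in time $f(\ell)n^{o(\ell)}$ for a computable $f$.*

*Proof.* We reduce from MCC. Given $G$ and $V_1,\dots,V_q$, introduce features $s_v$ and $x_v$ for every vertex $v$. For $i\in[q]$, let $T_i$ be a $c$-comb whose spine tests the features $s_v$ with $v\in V_i$. The edge $(s_v=1)$ leads to a tooth that outputs $c$ exactly if $x_v=1$ and $x_u=0$ for all vertices $u\ne v$ not adjacent to $v$. Let $\mathcal E$ be the $c$-conjunction of $T_1,\dots,T_q$. It has $2q-1$ trees, it is built in polynomial time, and $\mathcal E(e_0)=1-c$.

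For the forward direction, let $v_1,\dots,v_q$ with $v_i\in V_i$ form a clique. Setting exactly the $2q$ features $s_{v_i}$ and $x_{v_i}$ to $1$ gives an example of class $c$. So $e_0$ has an lCXp of size $2q$.

For the reverse direction, let $e$ have class $c$. In each $T_i$ it reaches the $c$-leaf of the tooth of some $v_i\in V_i$. Then $e$ sets every $x_{v_i}$ to $1$, and the tooth of $v_i$ forces each other $v_j$ to be adjacent to $v_i$. So these vertices form a clique.

All claims now follow from $(\ast)$, with $k=2q$ for lCXp$_\parallel$. ∎

### 6.3 Caterpillars and their Ensembles

In this subsection, a *signed list* is a sequence of distinct features, each marked $+$ or $-$, together with a default vote. It finds the first of its features that is set to $1$, and votes $1$ if that feature is marked $+$ and $0$ otherwise. If there is no such feature, it casts the default vote. Every signed list is a DT whose shape is a caterpillar.

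**Theorem 16.** *For majority ensembles of caterpillars, lCXp$_\parallel$ is W[1]-hard with parameter $\ell+k$.*

*Proof.* We reduce from MCC with $q\ge3$. Fix a linear order on $V(G)$. The features are the edges of $G$. Let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$, and let $x[i]$ be the endpoint of $x\in E_{ij}$ in $V_i$.

For every ordered triple $(i,j,h)$ of distinct indices, form a signed list on $E_{ij}\cup E_{ih}$ with default $0$. Mark the edges of $E_{ij}$ with $+$ and those of $E_{ih}$ with $-$. Sort the edges $x$ by $x[i]$, placing edges of $E_{ij}$ first in case of a tie. Let $\mathcal E$ be the $1$-conjunction of these lists, and let $k=\binom q2$. Then $\ell=O(q^3)$ and $\mathcal E(e_0)=0$. So $e_0$ has an lCXp of size at most $k$ exactly if all lists vote $1$ on some example with at most $k$ ones.

Such an example must select an edge from every $E_{ij}$, and hence selects exactly one edge $x_{ij}=x_{ji}$ from each. For any selection of one edge per set, the list of $(i,j,h)$ votes $1$ exactly if $x_{ij}[i]\le x_{ih}[i]$. Both $(i,j,h)$ and $(i,h,j)$ have a list. Therefore all lists vote $1$ exactly if, for each $i$, the selected edges that meet $V_i$ share their endpoint in $V_i$. This holds exactly if they are the edges of a clique of size $q$. ∎

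**Theorem 17.** *lAXp$_\parallel$ is NP-hard for majority ensembles of five caterpillars.*

*Proof.* We reduce from Vertex Cover. Subdividing every edge of a graph twice increases its vertex cover number by exactly the original number of edges [13]. So we may assume that the input graph $G$ arose in this way. Its edges then split into two forests $Q_1$ and $Q_2$, each consisting of vertex-disjoint stars. The stars of $Q_1$ are centred at the original vertices, and $Q_2$ consists of the middle edges. The features are the vertices of $G$, and we identify an example with the set $W$ of vertices that it sets to $1$.

Let $Q\in\{Q_1,Q_2\}$ have stars with centres $z_1,\dots,z_m$, and let $Y_j$ be the set of neighbours of $z_j$ in $Q$. We form two signed lists, ordering each $Y_j$ arbitrarily:
$$z_1^+,\,Y_1^-,\,z_2^+,\,Y_2^-,\dots,z_m^+,\,Y_m^-\quad\text{with default }0,$$
$$Y_1^+,\,z_1^-,\,Y_2^+,\,z_2^-,\dots,Y_m^+,\,z_m^-\quad\text{with default }1.$$
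If $W$ meets no star of $Q$, exactly one of the two lists votes $1$. Otherwise, let the $j$-th star be the first one that $W$ meets. The first list votes $1$ exactly if $z_j\in W$, and the second votes $1$ exactly if $W\cap Y_j\ne\emptyset$. So at least one of the two lists always votes $1$. Exactly one does if $W$ is independent in $Q$, and both do if $W$ is an edge of $Q$.

Let $\mathcal E$ be the majority ensemble of the four lists and a single $0$-leaf. Every independent set of $G$, including the empty set, receives two votes for $1$ and has class $0$. Every edge of $G$ receives at least three and has class $1$. A set $A$ is an lAXp for $e_0$ exactly if all subsets of $V(G)\setminus A$ have class $0$. By the above, this holds exactly if $A$ is a vertex cover. ∎

### 6.4 Lower Bounds on the Running Times

The exponent in Theorem 8 is optimal up to a constant factor, for every value of the fork number.

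**Theorem 18.** *Assuming ETH, there is a $\delta>0$ such that for every fixed $w\ge1$, none of the four subset-minimal problems can be solved in time $2^{\delta\ell w}n^{O(1)}$ on majority ensembles of trees with fork number at most $w$.*

*Proof.* Let $\varphi$ be a 3-CNF formula with $m$ clauses. We may assume that $e_0$ does not satisfy it. Since $\max\{1,\lfloor w/3\rfloor\}\ge w/5$, we can split the clauses into at most $5m/w+1$ groups of at most $\max\{1,\lfloor w/3\rfloor\}$ clauses each.

For $w\ge3$, the conjunction of a group is computed by a DT of height at most $w$, which has no $w$-forks. For $w\le2$, a group is a single clause and is computed by a caterpillar. The $1$-conjunction of these trees computes $\varphi$. It has size polynomial in $m$ and satisfies $\ell w\le10m+w$. By $(\ast)$, solving any of the four problems decides whether $\varphi$ is satisfiable. So $\delta=\varepsilon/10$ works, with $\varepsilon$ as in Section 2. ∎

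The double-exponential dependence on $w$ in Theorems 10 and 12 is also necessary. The top part of the tree in the following proof is taken from the proof of [11, Theorem 33].

**Theorem 19.** *Assuming ETH, none of lAXp$_\parallel$, gAXp$_\parallel$, and gCXp$_\parallel$ can be solved in time $2^{2^{o(w+k)}}n^{O(1)}$, even for a single DT.*

*Proof.* Let $\varphi$ be a 3-CNF formula with $m\ge2$ non-empty clauses, and let $k=\lceil\log_2m\rceil$. Split its variables into $k$ groups of size at most $\lceil3m/k\rceil$. Let $\Omega$ consist of all pairs of a group and an assignment to that group. We form $m+k$ non-empty subsets of $\Omega$. For each group, take the set of its pairs. For each clause, take the set of pairs whose assignment satisfies a literal of the clause. These sets have a hitting set of size at most $k$ exactly if $\varphi$ is satisfiable.

Introduce a feature $x_u$ for each $u\in\Omega$. For each of the sets $S$, let $O_S$ be a $0$-tooth that outputs $1$ exactly if $x_u=1$ for some $u\in S$. A *selector* is a binary tree of height $\lceil\log_2(m+k)\rceil$ with $m+k$ leaves, which are replaced by the trees $O_S$. Let $T$ be a complete binary tree of height $k$ whose leaves are replaced by copies of the selector. Every inner node of $T$ outside the teeth tests its own fresh feature.

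For the forward direction, let $B$ be a hitting set. Then $\{(x_u=1):u\in B\}$ is a gAXp for $1$, and its features form an lAXp for the all-one example.

For the reverse direction, the all-one example has class $1$, so an lAXp for it yields a gAXp for $1$ of the same size. Let $\tau$ be any gAXp for $1$ with $|\tau|\le k$, and suppose that it assigns $j$ features of the complete top tree. A uniformly random extension of $\tau$ reaches any given selector with probability at most $2^{-(k-j)}$. So at least $2^{k-j}>k-j$ selectors can be reached, and $\tau$ assigns no fresh feature in one of them. Every tooth $O_S$ of that selector is reached by an extension of $\tau$ that sets all unassigned $x_u$ to $0$. Hence $\{u:(x_u=1)\in\tau\}$ is a hitting set.

The tree $T$ is reduced and has no junction inside a tooth. Thus $w\le k+\lceil\log_2(m+k)\rceil$, and $w+k=\Theta(\log m)$. Moreover, $T$ can be built in time $2^{O(m/\log m)}$. An algorithm with the stated running time would therefore decide $\varphi$ in time $2^{o(m)}$. ∎

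## 7 Conclusion

We have determined, assuming FPT ≠ W[1], which pruning-closed restrictions on shape make tree ensembles explainable in fpt time with respect to the number of trees. The number of minority leaves used in [11] can be relaxed to the fork number for six of the eight problems and to the block number for the other two, and no further. Already for ensembles of 1-decision lists, smallest global, local abductive, and local contrastive explanations behave in three different ways.

Some questions remain. For 1-decision lists, Theorem 12 takes time $2^{O(\ell^2)}n^{O(1)}$, and we do not know whether $2^{O(\ell)}n^{O(1)}$ is possible. We also do not know whether Theorem 17 holds for three trees. Finally, our classification places no restriction on which features are tested where. Such restrictions, for instance a feature order shared by all trees, would need a classification of their own, as would threshold tests on numerical features.
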